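# Margin Based Active Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Balcan, Broder and Zhang that margin based active learning finds a linear separator of error $\epsilon$ from $\tilde O(d\log\frac1\epsilon)$ labels under the uniform distribution. The proof compares two volumes and takes one union bound. It uses neither VC theory nor any estimate of the error outside the sampling band. We also adapt the argument to their noisy setting and to log-concave distributions.

## 1 Introduction

In many learning problems examples are easy to collect and labels are expensive. In *Active Learning* the learner chooses which examples get labeled, and the basic question is how many labels this saves.

The standard test case is a linear separator through the origin, with examples uniform in the unit ball of $R^d$. Passive learning needs order $d/\epsilon$ labels here. The strategy of Cohn, Atlas and Ladner [8], analyzed further in [3], queries every example whose label is still in doubt, and uses $\tilde O(d^{3/2}\log\frac1\epsilon)$ labels. Query by Committee [12], under a Bayesian assumption, and a modified Perceptron [9] achieve a nearly linear dependence on $d$. Balcan, Broder and Zhang [4] showed that a very plain rule does so too: fit any consistent separator, request labels in a band around it, shrink the band, and repeat. This is their main result [4, Theorem 2].

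Their proof splits the error of a hypothesis in two. A VC bound controls the part inside the band, and a chain of four lemmas on integrals over the ball controls the part outside. The simplest later proof we know is that of Balcan and Long [6], which also covers log-concave distributions and underlies [2, 5]. It keeps the split, and obtains the outside estimate by projecting to a plane and summing a tail bound over annuli. Both proofs apply the outside estimate twice, to compare the center of the band with the target and with the new hypothesis. They must therefore know beforehand that the new hypothesis is close to the old one, and they carry this through the induction for the whole version space.

In this paper we show that the split is unnecessary. To eliminate a hypothesis we only need to exhibit enough of its mistakes *inside* the band, and one explicit set does this.

**Our Contributions:**

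- We prove [4, Theorem 2] with its original algorithm, cut-offs and sample sizes. The only fact about high dimensional balls that we use is their volume formula. The proof also shows that the learner may discard all labels but the latest batch.
- We adapt the argument to the noisy case [4, Theorem 3], and show that the constraint keeping each hypothesis near the previous one can be dropped.
- We recover the realizable active learning theorem of [6], for bands of width any constant times $2^{-k}$. So the simplification does not depend on the symmetry of the ball.

Several ingredients have earlier sources. Inequality (2) below is a three-vector form of an observation in the proof of [6, Theorem 4]. Bounding disagreement from below by the mass of a wedge near the origin is a known device [6, Lemma 3]. Lower bounds on progress within a band appear in analyses of Perceptron and gradient methods [9, 10, 15, 16], although these concern particular update rules rather than arbitrary consistent separators. Lemma 2 is classical in substance, and we prove it by the counting argument of sample compression [11, 13] and geometric random sampling [7]. What we believe to be new is Lemma 1, which treats all bad hypotheses at once, and its use in place of the error decomposition.

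**Structure of this paper:** Section 2 fixes notation, and Section 3 contains the entire proof of the main theorem. Section 4 treats noise, Section 5 treats other distributions, and Section 6 concludes. The appendices are needed only for Sections 4 and 5.

## 2 Definitions and Notation

Examples $x\in R^d$ are drawn from a distribution $P_X$ and carry labels $y\in\{\pm1\}$. A unit vector $w$ predicts $\mathrm{sign}(w\cdot x)$, and $\mathrm{err}(w)$ is the probability that it is wrong. We call a vector $w$ *consistent* with a sample if $y\,(w\cdot x)\ge0$ for all its examples. Allowing equality only strengthens our statements.

The target is a unit vector $w^*$. We write $\theta(u,v)$ for the angle between $u$ and $v$, so that $\|u-v\|\le\theta(u,v)$ for unit vectors. The *disagreement region* of $w$ and the *band* around $u$ are
$$D(w)=\{x:(w\cdot x)(w^*\cdot x)<0\},\qquad S(u,b)=\{x:|u\cdot x|<b\}.$$
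The set $D(w)$ consists of two opposite wedges of angle $\theta(w,w^*)$. It therefore fills a fraction $\theta(w,w^*)/\pi$ of any ball centered at the origin.

The unit ball of $R^n$ has volume $V_n=\pi^{n/2}/\Gamma(1+n/2)$, and so $V_n=2\pi V_{n-2}/n$. Throughout, $d\ge4$ and $0<\delta<1$.

## 3 The Realizable Case in the Unit Ball

In this section $P_X$ is uniform in the unit ball and $y=\mathrm{sign}(w^*\cdot x)$. Thus $\mathrm{err}(w)=\theta(w,w^*)/\pi$. Figure 1 restates Procedure 2 of [4].

> **Input:** sample sizes $m_k$, cut-offs $b_k$, number of rounds $s$
>
> **Output:** the unit vector $\hat w_s$
>
> **iterate** $k=1,\dots,s$
>
> - Draw from $P_X$ until $m_k$ examples have been accepted. Round $1$ accepts every example, and round $k\ge2$ accepts those in $S(\hat w_{k-1},b_{k-1})$.
> - Request the labels of the accepted examples.
> - Let $\hat w_k$ be any unit vector consistent with all labels seen so far.

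**Fig. 1.** Margin based active learning, realizable case

The idea is as follows. Suppose that the center $u$ of the band and a hypothesis $w$ are both at angle about $r$ from $w^*$. Only the projection of $x$ onto the span of these three vectors matters, and this projection typically has length about $1/\sqrt d$. A mistake of $w$ with such a short projection automatically has margin $O(r/\sqrt d)$ with respect to $u$. These mistakes have mass of order $r$, and so does a band of that width. Hence $w$ errs on a constant fraction of the band, and $O(d)$ labels eliminate every such $w$.

**Lemma 1.** *Let $u,w$ be unit vectors, let $0<r\le\theta(w,w^*)$, and let $b\sqrt d\ge\theta(u,w^*)+r$. Then*
$$\Pr\big(D(w)\mid S(u,b)\big)\ge\frac{r}{6\pi b\sqrt d}.$$

*Proof.* Let $v$ be the unit vector at angle $r$ from $w^*$ on a shortest arc from $w^*$ to $w$. Then
$$D(v)\subseteq D(w).\tag{1}$$
This is clear if $w=-w^*$, and otherwise it holds because $v$ is a nonnegative combination of $w^*$ and $w$.

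Choose orthonormal coordinates $x=(z,z')\in R^3\times R^{d-3}$ with $u,v,w^*$ in the first factor. If $x\in D(v)$, then $w^*\cdot x$ and $v\cdot x$ have opposite signs, so $|w^*\cdot x|\le|(w^*-v)\cdot x|$. Therefore
$$|u\cdot x|\le|(u-w^*)\cdot x|+|(w^*-v)\cdot x|\le\big(\theta(u,w^*)+\theta(v,w^*)\big)\|z\|.\tag{2}$$
It follows that the set
$$A=\{x\in D(v):\ \|z\|^2<1/d,\ \ \|z'\|^2\le1-1/d\}$$
lies in the unit ball, in $D(w)$, and in $S(u,b)$. It is the product of a fraction $r/\pi$ of a three-dimensional ball with a $(d-3)$-dimensional ball.

The part of the unit ball inside $S(u,b)$ lies in a cylinder of volume $2bV_{d-1}=4\pi bV_{d-3}/(d-1)$. So the conditional probability is at least
$$\frac{\frac r\pi\cdot\frac{4\pi}{3}d^{-3/2}\cdot V_{d-3}\left(1-\frac1d\right)^{(d-3)/2}}{4\pi bV_{d-3}/(d-1)}=\frac{r}{3\pi b\sqrt d}\left(1-\frac1d\right)^{(d-1)/2}.$$
The last factor is at least $1-\frac{d-1}{2d}>\frac12$ by Bernoulli's inequality. □

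The next lemma follows, up to constants, from the standard VC bound. We prove it directly.

**Lemma 2.** *Let $Q$ be a distribution with a density on $R^d$, let $0<r<\pi/2$, and let $0<p\le1$. Suppose that $Q(D(w))\ge p$ whenever $\theta(w,w^*)>r$. Draw*
$$m\ge\frac2p\left(d\ln\frac2p+\ln\frac1\delta\right)$$
*independent examples from $Q$, labeled by $w^*$. With probability at least $1-\delta$, every consistent unit vector is within angle $r$ of $w^*$.*

*Proof.* We have $m\ge d$, and almost surely any $d$ of the examples $x_i$ are linearly independent. Call a vector *bad* if it lies outside the convex cone $\{w:w\cdot w^*\ge\|w\|\cos r\}$.

Suppose that a bad consistent vector exists, and choose one, $w$, orthogonal to as many $x_i$ as possible. We claim that it is orthogonal to $d-1$ of them. If not, pick $h\ne0$ orthogonal to those $x_i$ and to $\sum_{i=1}^m y_ix_i$. The numbers $y_i(h\cdot x_i)$ sum to zero and are not all zero, so the consistent vectors of the form $w+th$ make up a bounded segment. Each endpoint is orthogonal to more examples than $w$ is, and by convexity one endpoint is bad. This contradicts the choice of $w$.

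Now fix $d-1$ indices and condition on those examples. Exactly two unit vectors are orthogonal to them. Each of the two, if bad, is consistent with the remaining examples with probability at most $(1-p)^{m-d+1}$. So the failure probability is at most
$$2\binom m{d-1}(1-p)^{m-d+1}\le2\left(\frac2p\right)^{d-1}\left(1-\frac p2\right)^m\le\left(\frac2p\right)^de^{-pm/2}\le\delta.$$
The first inequality keeps one term in the binomial expansion of $\big(\frac p2+(1-p)\big)^m$. □

**Theorem 1** ([4, Theorem 2])**.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1/4$, and run the procedure of Figure 1 for $s=\lceil\log_2\frac1\epsilon\rceil-2$ rounds with*
$$b_k=2^{1-k}\pi d^{-1/2}\sqrt{5+\ln(1+k)},\qquad m_k\ge C\sqrt{\ln(1+k)}\left(d\ln(1+\ln k)+\ln\frac k\delta\right).$$
*If $s=1$, take $m_1\ge C(d+\ln\frac1\delta)$. Then $\mathrm{err}(\hat w_s)\le\epsilon$ with probability at least $1-\delta$.*

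*Proof.* Let $r_k=2^{-k-2}\pi$. It suffices to show that $\theta(\hat w_s,w^*)\le r_s$. If $s=1$, apply Lemma 2 with $Q=P_X$, $r=\pi/8$ and $p=1/8$.

Otherwise fix $k\ge2$, condition on the earlier rounds, and assume that
$$\theta(\hat w_{k-1},w^*)\le16r_k.\tag{3}$$
The examples of round $k$ are independent draws from $P_X$ conditioned on $S(\hat w_{k-1},b_{k-1})$. We have $b_{k-1}\sqrt d=16r_k\sqrt{5+\ln k}\ge17r_k$. By Lemma 1, this distribution satisfies the hypothesis of Lemma 2 with $r=r_k$ and
$$2/p=192\pi\sqrt{5+\ln k}.$$
For $k\ge2$ we have
$$5+\ln k\le6\ln(1+k),\qquad\ln(2/p)\le15\ln(1+\ln k),\qquad\ln(k^2/\delta)\le2\ln(k/\delta).$$
So with $C=25000$, Lemma 2 gives $\theta(\hat w_k,w^*)\le r_k$ except with probability $\delta/k^2$.

This conclusion implies (3) for round $k+1$. For $k=2$, (3) is automatic, since $16r_2=\pi$. The total failure probability is at most $\sum_{k\ge2}\delta/k^2<\delta$. □

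The proof uses only the consistency of $\hat w_k$ with the labels of round $k$. It also works with the factor $\sqrt{5+\ln(1+k)}$ in $b_k$ replaced by $2$. Then $p$ is constant and $m_k=O(d+\ln\frac k\delta)$ suffices, which gives the improved label complexity first obtained in [6].

**Note:** The clause for $s=1$ corrects a misprint in [4]. The formula printed there makes $m_1$ independent of $d$, whereas the proof there takes $m_1$ of order $d+\ln\frac1\delta$. The correction is necessary: if $d>m_1$, then almost surely some consistent unit vector is orthogonal to $w^*$ and has error $1/2$. For $s\ge2$ we have proved the statement exactly as printed.

## 4 The Non-realizable Case in the Unit Ball

We now take the setting of [4, Section 4]. The marginal is still uniform, the labels are noisy, and $w^*$ is the Bayes classifier. Let $g(x)=|\Pr(y=1\mid x)-\Pr(y=-1\mid x)|\in[0,1]$. The *excess error* of $w$ is then
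$$\Delta(w)=\mathrm{err}(w)-\mathrm{err}(w^*)=\mathbf E\big[g\,1_{D(w)}\big].$$
We assume the stability condition of [4]: for some $\alpha\in[0,1)$ and $\beta>0$, every unit vector $w$ satisfies
$$\Delta(w)\ge\beta\min\big(1,\,4\theta(w,w^*)/\pi\big)^{1/(1-\alpha)}.\tag{4}$$
In particular $\beta\le1$.

Procedure 3 of [4] changes only the last step of Figure 1. It picks $\hat w_k$ from a set $H_k$ of unit vectors, so that its error rate on the examples of round $k$ is within $\epsilon_k$ of the best in $H_k$. There $H_1$ is the whole sphere, and each later $H_k$ is a ball around $\hat w_{k-1}$. We allow larger sets, including the whole sphere.

A tail estimate does enter here, because (4) does not say where in $D(w)$ the excess error lies.

**Theorem 2** (cf. [4, Theorem 3])**.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<\beta/8$, $s=\lceil\log_2(\beta/\epsilon)\rceil$, and*
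$$b_k=2^{-(1-\alpha)k}\pi d^{-1/2}\sqrt{5+\alpha k\ln2-\ln\beta+\ln(2+k)},$$
$$\epsilon_k=\frac{2^{-\alpha(k-1)-4}\beta}{\sqrt{5+\alpha k\ln2-\ln\beta+\ln(1+k)}},\qquad m_k\ge C\epsilon_k^{-2}\left(d+\ln\frac k\delta\right).$$
*For $k\ge2$, let $H_k$ contain all unit vectors within angle $r_k=2^{-(1-\alpha)k-2}\pi$ of $\hat w_{k-1}$. Then $\Delta(\hat w_s)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Apply Fact 1 of Appendix A to the sampling distribution of round $k$, with accuracy $\epsilon_k/10$ and failure probability $\delta/(k(k+1))$. With probability at least $1-\delta$, in every round with $w^*\in H_k$, the excess error of $\hat w_k$ on that distribution is at most $1.2\epsilon_k$.

On this event we show by induction that $\Delta(\hat w_k)\le\eta_k$, where $\eta_k=2^{-k-1}\beta$. This suffices because $\eta_s\le\epsilon$. The case $k=1$ holds because $1.2\epsilon_1\le\eta_1$. Observe that, by (4), $\Delta(w)\le\eta_{k-1}$ implies $\theta(w,w^*)\le r_k$.

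For $k\ge2$ put $u=\hat w_{k-1}$, $S=S(u,b_{k-1})$ and $L=5+\alpha(k-1)\ln2-\ln\beta+\ln(1+k)$. By induction $\theta(u,w^*)\le r_k$, so $w^*\in H_k$. Lemma 3(a) of Appendix B gives
$$\mathbf E\big[g\,1_{D(\hat w_k)\cap S}\big]\le1.2\,\epsilon_k\,b_{k-1}\sqrt d\le1.2\cdot\frac\pi4\,\eta_k<0.95\,\eta_k.$$

Suppose that $\Delta(\hat w_k)>\eta_k$. By continuity, some $v$ on a shortest arc from $w^*$ to $\hat w_k$ has $\Delta(v)=\eta_k$, and hence $\theta(v,w^*)\le r_k$. By (2), every point of $D(v)\setminus S$ has $\|z\|\ge b_{k-1}/(2r_k)\ge2\sqrt{L/d}$. Membership in $D(v)$ depends only on the direction of $z$, which is independent of $\|z\|$ by rotational symmetry. So Lemma 3(b) gives
$$\Pr(D(v)\setminus S)\le\frac{r_k}\pi\cdot3e^{-L}\le3e^{-5}\eta_k<0.05\,\eta_k.$$
By (1), $D(v)\subseteq D(\hat w_k)$. Adding the last two displays therefore yields $\Delta(v)<\eta_k$, a contradiction. □

## 5 A General Analysis of the Realizable Case

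Lemma 1 needs only some mass near the origin in three dimensions, and not too much mass in a band. The following conditions express this. They are modeled on the two-dimensional conditions of [10].

**Theorem 3.** *Let $y=\mathrm{sign}(w^*\cdot x)$ and let $P_X$ have a density. Suppose that its one-dimensional marginals have density at most $U$, and that its three-dimensional marginals have density at least $\ell>0$ within distance $\rho_0>0$ of the origin. For every $\kappa>0$ there is $C=C(U,\ell,\rho_0,\kappa)$ such that, for any $\delta_k\in(0,1)$, the procedure of Figure 1 with $b_k=\kappa2^{-k}$ and $m_k\ge C(d+\ln\frac1{\delta_k})$ achieves $\theta(\hat w_s,w^*)\le2^{-s}$ with probability at least $1-\sum_{k=1}^s\delta_k$.*

*Proof.* Put $\rho=\min(\rho_0,2\kappa/3)$. In round $k$ let $r=2^{-k}$ and consider any $w$ with $\theta(w,w^*)>r$. Define $v$ and $z$ as in Lemma 1, with $u=\hat w_{k-1}$ (any $u$ if $k=1$). The set $\{x\in D(v):\|z\|<\rho\}$ lies in $D(w)$ and has probability at least $\frac43\ell\rho^3r$.

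For $k=1$, Lemma 2 therefore applies with $p=\frac23\ell\rho^3$. For $k\ge2$, assume inductively that $\theta(u,w^*)\le2r$. By (2), the set lies in $S(u,b_{k-1})$, which has probability at most $2Ub_{k-1}=4U\kappa r$. So Lemma 2 applies with $p=\ell\rho^3/(3U\kappa)$. In both cases $\theta(\hat w_k,w^*)\le r$ except with probability $\delta_k$. □

For isotropic log-concave distributions, Fact 2 of Appendix A makes $U,\ell,\rho_0$ absolute constants and gives $\mathrm{err}(w)\le c\,\theta(w,w^*)$. Taking $s=\lceil\log_2(c/\epsilon)\rceil$ and $\delta_k=\delta/(2(1+s-k)^2)$ recovers [6, Theorem 5]. The proof in [6] chooses $\kappa$ large enough to make the error outside the band small. Here any $\kappa>0$ works.

## 6 Discussion and Open Problems

In the realizable case the band need not contain most of the mistakes of a hypothesis. A constant fraction is enough, and by (1) this has to be checked only at the angle one wants to reach. These two observations remove the tail estimate and the need to confine the new hypothesis in advance.

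In Section 4 we used that $w^*$ is the Bayes classifier, so that the excess error inside the band increases along arcs leaving $w^*$. This can fail under adversarial noise, and it would be interesting to find an equally direct analysis of the localization algorithm of [2]. Like its counterpart in [4], Theorem 2 bounds the number of labels and does not address the cost of minimizing the training error.

## A Standard Facts

Fact 1 is used only in Section 4, and Fact 2 only at the end of Section 5.

**Fact 1** ([1])**.** *There is an absolute constant $C_0$ with the following property. Let $0<\gamma<1$, and draw at least $C_0\gamma^{-2}(d+\ln\frac1\delta)$ independent examples from any distribution on $R^d\times\{\pm1\}$. With probability at least $1-\delta$, the empirical and true errors of every linear separator through the origin differ by at most $\gamma$.*

**Fact 2** ([14]; see [5] for the last assertion)**.** *There are absolute constants $\ell,c>0$ such that every log-concave distribution on $R^d$ with mean zero and identity covariance has the following properties. Its one-dimensional marginals have density at most $1$. Its three-dimensional marginals have density at least $\ell$ within distance $1/9$ of the origin. Finally, $\Pr(D(w))\le c\,\theta(w,w^*)$ for all unit vectors $w,w^*$.*

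## B Two Probability Estimates in the Ball

These estimates are used only in Section 4.

**Lemma 3.** *Let $x$ be uniform in the unit ball of $R^d$, let $u$ be a unit vector, and let $z$ be the projection of $x$ onto a three-dimensional subspace. For all $b,t>0$:*

*(a) $\Pr(S(u,b))\le b\sqrt d$;*

*(b) $\Pr(\|z\|\ge t)\le3e^{-dt^2/3}$.*

*Proof.* (a) The cylinder in Lemma 1 gives $\Pr(S(u,b))\le2bV_{d-1}/V_d$. The ratio $V_n/V_{n-1}=\int_{-1}^1(1-a^2)^{(n-1)/2}\,da$ decreases with $n$. Hence $(V_d/V_{d-1})^2\ge V_{d+1}/V_{d-1}=2\pi/(d+1)\ge4/d$.

(b) Two coordinates $(x_1,x_2)$ of $x$ have joint density $\frac d{2\pi}(1-x_1^2-x_2^2)^{(d-2)/2}$ on the unit disc. Integrating in polar coordinates gives $\Pr(x_1^2+x_2^2\ge\tau)=\max(0,1-\tau)^{d/2}\le e^{-d\tau/2}$ for $\tau\ge0$. If $\|z\|\ge t$, then one of the three pairs of coordinates of $z$ has sum of squares at least $2t^2/3$. A union bound completes the proof. □
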